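# Moment Inequalities for Projected Sums of Random Matrices and the Gap of Nemirovski's Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Nemirovski's semidefinite relaxation of quadratic maximization over the spectral norm ball of real $m\times n$ matrices, with homogeneous linear constraints and $L$ ellipsoidal constraints, has gap $O(\ln\max\{m,n,L\})$ by a theorem of So. We ask which constraints and objectives force the logarithm. Fix a subspace $\mathcal V$, and consider all instances whose side constraints vanish on $\mathcal V^\perp$ and whose objective is convex on $\mathcal V^\perp$. We show that for every nonzero $\mathcal V$, their worst gap is, up to absolute constants,
$$1+\ln k(\mathcal V)+\min\{\dim\mathcal V,\ln(L+1)\}.$$
Here $k(\mathcal V)$ is the largest dimension of a cube onto which functionals from $\mathcal V$ map the ball, up to a factor of two. An efficient randomized rounding attains the bound. For convex objectives and $L=0$, we find that $u$ linear constraints cost at most $(2+o(1))\ln u$ in any dimension, and that $(1-\eta)mn$ random ones cost $O(\ln(2/\eta))$ with high probability. The main tool is a non-commutative Khintchine inequality for quotient norms, with simultaneous control of a Euclidean norm. It also applies to chance constrained linear matrix inequalities with recourse.

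**Keywords** Non-commutative Khintchine inequality · Semidefinite programming · Integrality gap · Rademacher type

## 1 Introduction

Nemirovski [12] introduced a semidefinite relaxation of the following problem in a real $m\times n$ matrix $X$:
$$\text{(QP–OC)}\qquad v^*=\max\{X\bullet\mathcal AX:\ X\bullet\mathcal B_iX\le1\ (i=1,\dots,L),\ \ \mathcal CX=0,\ \ \|X\|_\infty\le1\}.$$
Here $\mathcal A$ is self-adjoint, the $\mathcal B_i$ are positive semidefinite, $\mathcal C$ is a linear map into $\mathbb R^u$, and $X\bullet Z=\operatorname{tr}(X^TZ)$. We write $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the spectral, nuclear and Frobenius (or Euclidean) norms. Nemirovski reduced the analysis of the relaxation to bounding a random sum $\sum_i\xi_iQ_i$ whose coefficients satisfy
$$\sum_iQ_iQ_i^T\preceq I_m,\qquad \sum_iQ_i^TQ_i\preceq I_n.\tag{1}$$
So bounded this sum by the non-commutative Khintchine inequality, with the following consequence.

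**Theorem 1** *(So [18]) For $\max\{m,n\}\ge2$, the value $\theta^*$ of the relaxation satisfies $\theta^*\le O(\ln\max\{m,n,L\})\,v^*$.*

In the worst case a logarithm is necessary, by the construction of Nemirovski, Roos and Terlaky [13]. On the other hand, if the objective is convex and there are no side constraints, the non-commutative Grothendieck inequality gives a constant gap. Efficient roundings for that case are due to Naor, Regev and Vidick [11] and to Cory-Wright and Pauphilet [4]. These results leave a wide range of instances between the two extremes.

To describe this range, say that a nonzero subspace $\mathcal V\subset\mathbb R^{m\times n}$ *carries* an instance if
$$\mathcal CZ=0,\qquad \mathcal B_1Z=\dots=\mathcal B_LZ=0,\qquad Z\bullet\mathcal AZ\ge0\qquad\text{for all }Z\in\mathcal V^\perp.\tag{2}$$
For example, $\mathcal V$ can be any nonzero subspace containing the rows of $\mathcal C$, the ranges of the $\mathcal B_i$ and the negative eigenspaces of $\mathcal A$. Let $\Gamma(\mathcal V,L)$ be the least $\Gamma$ such that $\theta^*\le\Gamma v^*$ for all instances carried by $\mathcal V$ with at most $L$ ellipsoidal constraints.

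**Question** *Which property of $\mathcal V$ determines $\Gamma(\mathcal V,L)$? In particular, when is the gap bounded?*

Define the *cube dimension* $k(\mathcal V)$ as the largest $k$ for which there are $\Phi_1,\dots,\Phi_k\in\mathcal V$ with
$$\frac12\sum_i|a_i|\le\Big\|\sum_ia_i\Phi_i\Big\|_1\le\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^k.\tag{3}$$
By comparing support functions, (3) says that $X\mapsto(\Phi_i\bullet X)_i$ maps the spectral norm ball onto a set lying between $[-\frac12,\frac12]^k$ and $[-1,1]^k$. Our main result shows that, apart from the number of ellipsoids, such cubes are the only source of a large gap.

**Theorem 2** *For all $m,n\ge1$, all $L\ge0$ and every nonzero subspace $\mathcal V\subset\mathbb R^{m\times n}$,*
$$\Gamma(\mathcal V,L)=\Theta\big(1+\ln k(\mathcal V)+\min\{\dim\mathcal V,\ln(L+1)\}\big),$$
*with absolute implied constants.*

Since $k(\mathcal V)\le\min\{\dim\mathcal V,4m,4n\}$, this contains both Theorem 1 and the constant gap of the unconstrained convex case, up to the values of the constants. The cube dimension can be far smaller than this bound. For a random subspace that fills 99% of $\mathbb R^{m\times n}$, it is bounded with high probability (Theorem 8). For $L=0$, we also find the sharp leading constant of the worst gap in terms of $\min\{\dim\mathcal V,m,n\}$ (Theorem 7).

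The result has close ancestors in Banach space theory. Rosenthal [17] showed that reflexive subspaces of $L_1$ embed in some $L_p$ with $p>1$. Kisliakov [10] and Pisier [15] proved Grothendieck's theorem for quotients of $L_1$ by such subspaces. Non-commutative counterparts of Rosenthal's theorem are due to Jarchow [8], Pisier [16], and Junge and Parcet [9]. In particular, our Proposition 3 without its Euclidean term is akin to the interpolation inequalities of [16]. We prove it directly by a resolvent argument, and the Euclidean term is what lets the upper bound in Theorem 2 meet the lower bound.

On the algorithmic side, Bhattiprolu, Lee and Naor [2] developed the connection between quadratic maximization and Rademacher type. Clipping singular values is a device from [6, 11], and a dual solution is also used to analyze a rounding in [4]. We know of no earlier two-sided estimate of the gap that holds subspace by subspace.

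Section 2 proves the moment inequalities. Section 3 applies them to (QP–OC) and to chance constraints, and Section 4 concludes.

## 2 Moment Inequalities for Projected Sums of Random Matrices

Fix $\mathcal V\ne\{0\}$ and write $k=k(\mathcal V)$. The projection of the spectral norm ball onto $\mathcal V$ is described by the seminorm
$$\|X\|_{\mathcal V}=\min\{\|U\|_\infty:U-X\in\mathcal V^\perp\}=\max\{\Phi\bullet X:\Phi\in\mathcal V,\ \|\Phi\|_1\le1\}.$$

Throughout, the $\epsilon_i$ are independent uniform signs and the $g_i$ are independent standard normal variables. We write $\widehat X=\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$, so that (1) reads $\sum_i\widehat Q_i^2\preceq I$. For an odd function $\varphi$, the matrix $\varphi(X)$ is obtained by applying $\varphi$ to the singular values of $X$. Thus $\widehat{\varphi(X)}=\varphi(\widehat X)$. When an optimizer of a convex problem is not unique, we take the one of least Euclidean norm, which is a measurable choice.

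We first turn the absence of large cubes into cancellation in random sums. Let $\tau_j\le1$ be the least constant such that
$$\mathbb E\Big\|\sum_{i=1}^j\epsilon_i\Phi_i\Big\|_1^2\le\tau_j^2\,j\sum_{i=1}^j\|\Phi_i\|_1^2\qquad\text{for all }\Phi_1,\dots,\Phi_j\in\mathcal V.$$
Say that vectors $x_i$ have *lower constant* $c$ if $\|\sum a_ix_i\|\ge c\sum|a_i|$ for all real $a_i$.

**Theorem 3** *(Elton [5]) For every $\delta>0$ there is $c\in(0,1)$ with the following property. If $x_1,\dots,x_j$ lie in the unit ball of a real normed space and $\mathbb E\|\sum\epsilon_ix_i\|\ge\delta j$, then some subfamily of at least $cj$ of them has lower constant $c$.*

The next proposition combines this with standard arguments, including the blocking argument of James [7].

**Proposition 1**

*(a) There is an integer $J\ge1$, with $q:=\log_2(2J)=O(1+\ln k)$, such that $\tau_{J^r}\le2^{-r}$ for all integers $r\ge0$.*

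*(b) If a Euclidean norm $|\cdot|$ on $\mathcal V$ satisfies $|\Phi|\le\|\Phi\|_1\le D|\Phi|$, then $\tau_j\le D/\sqrt j$ and $k\le4D^2$. One can always take $D^2=\min\{\dim\mathcal V,m,n\}$.*

*Proof* (a) Splitting a sum into blocks and giving each block an extra random sign shows that $\tau_{ij}\le\tau_i\tau_j$. It therefore suffices to obtain $\tau_J\le1/2$.

Suppose that $\tau_j>1/2$. Choose $\Phi_i\in\mathcal V$ with $\sum\|\Phi_i\|_1^2=j$ and $\mathbb E\|\sum\epsilon_i\Phi_i\|_1^2>j^2/4$. The norm of the sum never exceeds $j$, so its mean exceeds $j/4$. The $\Phi_i$ of norm greater than $8$ have norms summing to at most $j/8$. Replace them by zero and divide the others by $8$. Theorem 3 with $\delta=1/64$ now gives at least $cj$ vectors in the unit ball of $(\mathcal V,\|\cdot\|_1)$ with lower constant $c$, where $c$ is absolute.

From $s^2$ vectors in the unit ball with lower constant $\alpha$, one obtains $s$ such vectors with lower constant $\sqrt\alpha$. To see this, split them into $s$ groups of size $s$. If no group has lower constant $\sqrt\alpha$, then each group has a combination $y_l$ of norm less than $\sqrt\alpha$ whose coefficients have absolute sum one. The vectors $y_l/\sqrt\alpha$ are then as required.

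Fix an integer $p$ with $c^{1/2^p}\ge1/2$. If $cj\ge(k+1)^{2^p}$, then $p$ such steps produce $k+1$ matrices satisfying (3), which is impossible. Hence $J=\lceil(k+1)^{2^p}/c\rceil$ works.

(b) We have $\mathbb E\|\sum\epsilon_i\Phi_i\|_1^2\le D^2\sum|\Phi_i|^2\le D^2\sum\|\Phi_i\|_1^2$, which bounds $\tau_j$. For the matrices in (3), this gives $k^2/4\le D^2k$. John's theorem provides $D^2=\dim\mathcal V$, and the Frobenius norm provides $D^2=\min\{m,n\}$. □

Next we record the known estimate behind the non-commutative Khintchine inequality (cf. Buchholz [3]). It contains no dimension, because no trace is taken.

**Proposition 2** *Let $G=\sum_ig_iQ_i$, where the $Q_i$ satisfy (1). For $s>0$, the spectral projection $\mathbf 1\{|\widehat G|>s\}$ satisfies*
$$\mathbb E\,\mathbf 1\{|\widehat G|>s\}\preceq\delta_sI,\qquad\text{where }\delta_s=2e^{-s^2/2}.$$

*Proof* By Wick's formula, $\mathbb E\widehat G^{2p}$ is a sum over the $(2p-1)!!$ pairings of $\{1,\dots,2p\}$. The term of a pairing is $\sum\widehat Q_{i_1}\cdots\widehat Q_{i_{2p}}$, with paired indices equal.

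The map $v\mapsto\sum_i\widehat Q_iv\otimes e_i$ is a contraction by (1). Read the term from right to left. At the first member of each pair, apply this map, creating a new tensor factor. At the second member, apply its adjoint to remove that factor. This writes the term as a product of contractions.

Hence $\mathbb E\widehat G^{2p}\preceq(2p-1)!!\,I$ and $\mathbb E\cosh(s\widehat G)\preceq e^{s^2/2}I$. Now use $\mathbf 1\{|x|>s\}\le2e^{-s^2}\cosh(sx)$. □

We will need representatives modulo $\mathcal V^\perp$ that are small in two norms at once. Let $P,P'\succeq0$ have orders $m,n$ and satisfy $\operatorname{tr}P+\operatorname{tr}P'\le1$. Put
$$HX=PX+XP',\qquad\|X\|_H^2=X\bullet HX.$$
Then $\|X\|_H\le\|X\|_\infty$. By duality,
$$\|H^{1/2}Z\|_1\le\|Z\|_2\qquad\text{for all }Z.\tag{4}$$
For an integer $b\ge1$, define the seminorm
$$[X]=\min\big\{\max\{\|U\|_\infty,\ b\|U\|_H\}:\ U-X\in\mathcal V^\perp\big\}.\tag{5}$$
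The following is our key estimate.

**Proposition 3** *Let $R$ be a random matrix with $\|R\|_\infty\le1$ almost surely and $\mathbb E\widehat R^2\preceq\delta I$. Then, for every integer $j\ge1$,*
$$\big(\mathbb E\,[R]^2\big)^{1/2}\le2\tau_j+2jb^3\delta.$$

*Proof* The idea is to pack many independent copies of $R$ into one contraction, and to test this contraction against their norming functionals.

*Step 1: a stable contraction.* Let
$$f(x)=\frac{2x}{1+x^2}=\frac1{x+\mathrm i}+\frac1{x-\mathrm i}.$$
We claim that if $A$ is a fixed matrix and $S$ is a bounded random matrix of mean zero, then
$$\|\mathbb Ef(A+S)-f(A)\|_\infty\le2\|\mathbb E\widehat S^2\|_\infty.\tag{6}$$
The resolvents $K=(\widehat A\pm\mathrm iI)^{-1}$ and $K'=(\widehat A+\widehat S\pm\mathrm iI)^{-1}$ are contractions, and
$$K'=K-K\widehat SK+K\widehat SK'\widehat SK.$$
The middle term has mean zero. For unit vectors $x,y$, we have
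$$|\mathbb E\,x^*\widehat SK'\widehat Sy|\le\mathbb E\|\widehat Sx\|_2\|\widehat Sy\|_2\le\|\mathbb E\widehat S^2\|_\infty.$$
Since $K$ is deterministic, adding the estimates for the two signs proves (6).

*Step 2: norming functionals.* Let $N=jb^2$ and $\sigma=(\mathbb E\,[R]^2)^{1/2}$. Take independent copies $R_1,\dots,R_N$ of $R$, independent of the signs $\epsilon_i$.

The dual unit ball of the norm $\max\{\|\cdot\|_\infty,b\|\cdot\|_H\}$ is the convex hull of the nuclear norm ball and the set $\{bH^{1/2}Z:\|Z\|_2\le1\}$. By duality in (5), this ball contains a matrix $\Phi_i\in\mathcal V$, depending only on $R_i$, with $\Phi_i\bullet R_i=[R_i]$. In particular, using (4),
$$\Phi_i=\Phi_i'+bH^{1/2}Z_i,\qquad\|\Phi_i'\|_1\le1,\qquad\|Z_i\|_2\le1,\qquad\|\Phi_i\|_1\le b.$$

Set $\Psi_i=[R_i]\Phi_i$, and consider a block of $b^2$ indices. Apply the triangle inequality to the terms with $\Phi_i'$. Apply (4) and the orthogonality of the signs to the terms with $Z_i$. This gives
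$$\Big(\mathbb E\Big\|\sum_{i\in\text{block}}\epsilon_i\Psi_i\Big\|_1^2\Big)^{1/2}\le b^2\sigma+b\cdot b\sigma=2b^2\sigma.$$
The $j$ block sums are independent and symmetric, and they lie in $\mathcal V$. The definition of $\tau_j$ therefore yields
$$\mathbb E\Big\|\sum_{i=1}^N\epsilon_i\Psi_i\Big\|_1\le2\tau_jN\sigma.\tag{7}$$

*Step 3: the test.* The function $f$ is odd and bounded by one. It restricts to a bijection of $[-1,1]$ whose inverse satisfies $|f^{-1}(y)|\le|y|$. Put
$$T=f\Big(\sum_{i=1}^N\epsilon_if^{-1}(R_i)\Big),\qquad\text{so that }\|T\|_\infty\le1.$$
Condition on $(\epsilon_i,R_i)$. The sum $S$ of the other terms has mean zero and satisfies $\mathbb E\widehat S^2\preceq N\delta I$. By (6), $\mathbb E(T\mid\epsilon_i,R_i)$ is within $2N\delta$ of $\epsilon_iR_i$ in spectral norm. Since $\mathbb E\|\Psi_i\|_1\le b\sigma$, we obtain
$$\mathbb E(\epsilon_i\Psi_i\bullet T)\ge\sigma^2-2N\delta b\sigma.$$
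Summing over $i$ and comparing with (7) gives $\sigma^2\le(2\tau_j+2jb^3\delta)\sigma$. □

Now let $G=\sum_ig_iQ_i$ with the $Q_i$ satisfying (1), and let $c_t(x)=\operatorname{sign}(x)\min\{|x|,t\}$. Consider the following procedure, with parameters $t>0$ and $b$.

1. *Clip.* Compute $c_t(G)$ and the remainder $R=G-c_t(G)$.
2. *Repair.* Let $U$ attain the minimum defining $[R]$ in (5), and output $X=c_t(G)+U$.

The second step is a semidefinite program, and $X-G=U-R$ lies in $\mathcal V^\perp$.

To estimate $X$, write $R=\sum_{a=0}^\infty R^{(t+a)}$, where $R^{(s)}=c_{s+1}(G)-c_s(G)$. Each layer $R^{(s)}$ is a contraction, and $(\widehat{R^{(s)}})^2\preceq\mathbf 1\{|\widehat G|>s\}$. By Proposition 2, the layer satisfies the hypothesis of Proposition 3 with $\delta=\delta_s$, and also $\mathbb E\|R^{(s)}\|_H^2\le\delta_s$. Minkowski's inequality gives
$$\rho:=\big(\mathbb E\,[R]^2\big)^{1/2}\le\sum_{a\ge0}\ \inf_{j\ge1}\big(2\tau_j+2jb^3\delta_{t+a}\big),\tag{8}$$
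$$\big(\mathbb E\|X\|_\infty^2\big)^{1/2}\le t+\rho,\qquad w:=\big(\mathbb E\|X-G\|_H^2\big)^{1/2}\le\frac\rho b+\sum_{a\ge0}\delta_{t+a}^{1/2}.\tag{9}$$

**Theorem 4** *Let $q=O(1+\ln k)$ be as in Proposition 1. Let $t\ge15\sqrt q$ be an integer and let $b=100t$. Then the output of the procedure satisfies*
$$X-G\in\mathcal V^\perp,\qquad\mathbb E\|X\|_\infty^2\le4t^2,\qquad\mathbb E\|X-G\|_H^2\le1/2500.$$

*Proof* For $s\ge t\ge15$, we have $b^3\delta_s\le e^{-s^2/4}$. Take $j=J^r$ with $r=\lfloor s^2/(4\ln(2J))\rfloor$. Then $\tau_j\le2^{-r}$ and $je^{-s^2/4}\le2^{-r}$. The corresponding term in (8) is thus at most $4\cdot2^{-r}\le8e^{-s^2/(4q)}$. Hence
$$\rho\le8\int_0^\infty e^{-s^2/(4q)}\,ds=8\sqrt{\pi q}\le t.$$
Also, $\sum_{s\ge15}\delta_s^{1/2}<1/100$. Both estimates now follow from (9). □

As a first consequence, we obtain the form of Nemirovski's conjecture [12, 18] that has the right order for each individual projection.

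**Theorem 5** *Let the $\xi_i$ be independent and of mean zero, each either standard normal or supported on $[-1,1]$. If the $Q_i$ satisfy (1), then for all $s\ge0$,*
$$\Pr\Big(\Big\|\sum_i\xi_iQ_i\Big\|_{\mathcal V}\ge C\sqrt{1+\ln k}+s\Big)\le e^{-s^2/\pi}.$$
*Conversely, for every nonzero $\mathcal V$ there are $Q_i$ satisfying (1) with $\mathbb E\|\sum_ig_iQ_i\|_{\mathcal V}\ge c\sqrt{1+\ln k}$. The constants $C,c>0$ are absolute.*

*Proof* Theorem 4 with $H=0$ gives $\mathbb E\|G\|_{\mathcal V}=O(\sqrt{1+\ln k})$. By (1), $\|G\|_{\mathcal V}$ is a 1-Lipschitz function of $(g_i)$.

A mean zero variable on $[-1,1]$ is dominated in convex order by a uniform sign. Both a uniform sign and $g_i$ are dominated in convex order by $\sqrt{\pi/2}\,g_i$. Replacing the variables one at a time and using Gaussian concentration, we obtain for $\lambda\ge0$
$$\mathbb E\exp\Big(\lambda\Big\|\sum_i\xi_iQ_i\Big\|_{\mathcal V}\Big)\le\exp\Big(\lambda\sqrt{\pi/2}\ \mathbb E\|G\|_{\mathcal V}+\frac{\pi\lambda^2}4\Big).$$
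Markov's inequality with $\lambda=2s/\pi$ gives the tail bound.

For the converse, take $\Phi_1,\dots,\Phi_k$ as in (3). For each $x\in\{\pm1\}^k$, choose a matrix $X(x)$ with
$$\|X(x)\|_\infty\le1,\qquad\Phi_i\bullet X(x)=x_i/2\quad(i=1,\dots,k).\tag{10}$$
Put $Q_a=\mathbb E(\epsilon_aX(\epsilon))$ for $a=1,\dots,k$. Bessel's inequality gives
$$\sum_a\|Q_av\|_2^2\le\mathbb E\|X(\epsilon)v\|_2^2\le\|v\|_2^2,$$
and likewise for the transposes. Thus (1) holds. Moreover, $\Phi_i\bullet\sum_ag_aQ_a=g_i/2$, so $\|\sum_ag_aQ_a\|_{\mathcal V}\ge\frac12\max_{i\le k}|g_i|$. Taking expectations completes the proof. □

## 3 Applications

### 3.1 Quadratic Optimization over the Spectral Norm Ball

#### 3.1.1 The Relaxation and Its Dual

Write $\mathcal A(X)=X\bullet\mathcal AX$, and similarly for other quadratic forms. The variable of Nemirovski's relaxation is a positive semidefinite matrix $Y$ of order $mn$. After factoring $Y=\sum_a(\operatorname{Vec}Q_a)(\operatorname{Vec}Q_a)^T$, the relaxation reads
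$$\theta^*=\max\Big\{\sum_a\mathcal A(Q_a):\ \sum_a\mathcal B_i(Q_a)\le1\text{ for all }i,\ \ \mathcal CQ_a=0\text{ for all }a,\ \ (1)\text{ holds}\Big\}.$$
Its dual minimizes $\bar\theta=\operatorname{tr}\Lambda+\operatorname{tr}\Lambda'+\sum_i\lambda_i$ over $\Lambda,\Lambda'\succeq0$ and $\lambda_i\ge0$, subject to
$$\mathcal M(X):=X\bullet(\Lambda X+X\Lambda')+\sum_i\lambda_i\mathcal B_i(X)\ \ge\ \mathcal A(X)\qquad\text{for all }X\in\ker\mathcal C.$$
Viewed as a program on $\ker\mathcal C$, the primal is strictly feasible and has a compact feasible set. Hence both optima are attained and are equal.

As usual, we suppress the arbitrarily small errors made in solving semidefinite programs, computing spectral decompositions and sampling normal variables.

#### 3.1.2 Analysis of the Rounding

Let $\ell=1+\ln k+\min\{\dim\mathcal V,\ln(L+1)\}$.

**Theorem 6** *There is a randomized polynomial time algorithm with the following property. It is given an instance, a subspace $\mathcal V$ carrying it, and primal and dual feasible solutions whose values satisfy $0<\theta'\le\bar\theta\le1.0005\,\theta'$. With probability at least $1/24$, it returns a feasible point of (QP–OC) of value $\Omega(\theta'/\ell)$. It does not need to know $k(\mathcal V)$.*

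*Proof* Form $G=\sum_ag_aQ_a$ from the primal solution. Apply the clip-and-repair procedure with
$$P=\Lambda/\bar\theta,\qquad P'=\Lambda'/\bar\theta,\qquad t=\lceil15\sqrt q\rceil,\qquad b=100t.$$
Since $k\le mn$, the algorithm can try every possible value of the integer $t$ and keep the best result.

Let $X$ be the output and put $W=X-G\in\mathcal V^\perp$. By (2), $\mathcal CX=0$ and $\mathcal B_i(X)=\mathcal B_i(G)$. Define
$$\gamma^2=\max\{\|X\|_\infty^2,\mathcal B_1(G),\dots,\mathcal B_L(G)\}.$$
The algorithm returns the feasible point $X/\gamma$, or zero if $X=0$.

*The scaling factor.* Suppose that $L\ge1$, and let $d=\dim\mathcal V$. Each $\mathcal B_i(G)$ depends only on the projection of $G$ onto $\mathcal V$. These variables are therefore jointly distributed as $z^TB_i'z$, where $z$ is standard normal in $\mathbb R^d$, $B_i'\succeq0$ and $\operatorname{tr}B_i'\le1$.

Their maximum is at most $\|z\|_2^2$, which has mean $d$. Also, $\mathbb E\exp(z^TB_i'z/4)\le\sqrt2$, so the mean of the maximum is at most $4\ln(\sqrt2L)$. Together with Theorem 4, this gives $\mathbb E\gamma^2=O(\ell)$. For $L=0$, Theorem 4 alone gives this bound.

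*The objective.* The form $\mathcal N=\mathcal M-\mathcal A$ is positive semidefinite on $\ker\mathcal C$, which contains $G$ and $W$. Feasibility of the two solutions gives
$$\theta'\le\mathbb E\mathcal M(G)\le\bar\theta,\qquad\mathbb E\mathcal N(G)\le\bar\theta-\theta'.$$
By (2), we have
$$\mathcal N(W)\le\mathcal M(W)=\bar\theta\|W\|_H^2.\tag{11}$$
Since $\mathcal M(X)\ge\frac12\mathcal M(G)-\mathcal M(W)$ and $\mathcal N(X)\le2\mathcal N(G)+2\mathcal N(W)$, it follows that
$$\mathcal A(X)\ge\tfrac12\mathcal M(G)-\Delta,\qquad\text{where }\Delta=2\mathcal N(G)+3\mathcal M(W)\ge0.$$

By Theorem 4, $\mathbb E\Delta\le0.0023\,\theta'$. Hence $\Pr(\Delta>\theta'/8)\le1/48$. Likewise, $\Pr(\gamma^2>48\,\mathbb E\gamma^2)\le1/48$.

The variable $\mathcal M(G)$ is a positive semidefinite Gaussian quadratic form, so $\mathbb E\mathcal M(G)^2\le3(\mathbb E\mathcal M(G))^2$. The Paley–Zygmund inequality gives $\Pr(\mathcal M(G)\ge\theta'/2)\ge1/12$.

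With probability at least $1/12-2/48=1/24$, we therefore have both $\mathcal A(X)\ge\theta'/8$ and $\gamma^2=O(\ell)$. □

#### 3.1.3 A Matching Lower Bound for Every Subspace

We start from a covering construction of the kind used in [13].

**Proposition 4** *For all sufficiently large $k$ and $h=\lceil\ln^2k\rceil$, there are unit vectors $v_1,\dots,v_k\in\mathbb R^h$ such that*
$$h\max_i(v_i^Ty)^2\ge\beta_k\|y\|_2^2\quad\text{for all }y\in\mathbb R^h,\qquad\text{where }\beta_k=2\ln(k/h^3)-4.$$

*Proof* For a uniform unit vector $v$ and a fixed unit vector $y$, the variable $(v^Ty)^2$ has density $x^{-1/2}(1-x)^{(h-3)/2}/B(\frac12,\frac{h-1}2)$. For $h\ge3$, the beta function here is at most $2$. Hence
$$\Pr\big((v^Ty)^2\ge s\big)\ge(1-s)^{h/2}/h.$$

Choose $s$ with $(1-s)^{h/2}=h^3/k$, and draw the $v_i$ independently. For fixed $y$, the probability that all $(v_i^Ty)^2$ are below $s$ is at most $e^{-h^2}$. The sphere has a $1/h$-net of size at most $(3h)^h<e^{h^2}$. Thus some choice of the $v_i$ satisfies $\max_i|v_i^Ty|\ge\sqrt s-1/h>0$ for every unit vector $y$.

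Finally, $1-e^{-x}\ge x-x^2/2$ gives $hs\ge2\ln(k/h^3)-2$, and $h(\sqrt s-1/h)^2\ge hs-2$. □

*Proof of Theorem 2* The upper bound follows from Theorem 6 applied to optimal solutions, the case $\theta^*=0$ being trivial. Clearly $\Gamma(\mathcal V,L)\ge1$. It remains to obtain each of the other two terms when that term is large.

*The term $\ln k$.* Take the $\Phi_i$ from (3), and put $\mathcal TX=(\Phi_i\bullet X)_i$. Let $V$ be the $k\times h$ matrix whose rows are the $v_i^T$ of Proposition 4. It is injective, and we denote its pseudoinverse by $V^+$. Consider the instance
$$\max\{\|V^+\mathcal TX\|_2^2:\ \mathcal TX\in\operatorname{range}V,\ \|X\|_\infty\le1\}.\tag{12}$$
It is carried by $\mathcal V$. If $X$ is feasible and $\mathcal TX=Vy$, then $|v_i^Ty|\le1$ for all $i$. Hence $v^*\le h/\beta_k$.

Let $g$ be standard normal in $\mathbb R^h$. Using the matrices in (10), put
$$Q_a=\mathbb E\big(g_a\,X(\operatorname{sign}(Vg))\big),\qquad a=1,\dots,h.$$
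Bessel's inequality again gives (1). Moreover,
$$\Phi_i\bullet Q_a=\tfrac12\,\mathbb E\big(g_a\operatorname{sign}(v_i^Tg)\big)=V_{ia}/\sqrt{2\pi}.$$
Thus $\mathcal TQ_a=Ve_a/\sqrt{2\pi}$. The $Q_a$ are therefore feasible for the relaxation and have value $h/(2\pi)$. Consequently,
$$\Gamma(\mathcal V,L)\ge\frac{\beta_k}{2\pi}=\Big(\frac1\pi-o(1)\Big)\ln k.$$

*The term $\min\{\dim\mathcal V,\ln(L+1)\}$.* Now let $h=\min\{\dim\mathcal V,\lfloor\log_5L\rfloor\}\ge1$. Choose Frobenius-orthonormal matrices $E_1,\dots,E_h\in\mathcal V$, and put $y=(E_a\bullet X)_a$. Let $\{v_i\}$ be a $1/2$-net of the unit sphere of $\mathbb R^h$ of size at most $5^h\le L$.

Maximize $\|y\|_2^2$ subject to $\|X\|_\infty\le1$ and $h(v_i^Ty)^2\le1$ for all $i$. This instance is carried by $\mathcal V$ and has $v^*\le4/h$. The matrices $Q_a=E_a/\sqrt h$ are feasible for its relaxation and have value one. Hence $\Gamma(\mathcal V,L)\ge h/4$. □

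**Remarks** The objective in (12) is convex. Alternatively, one can replace its linear constraints by a large quadratic penalty. The value of the $Q_a$ is unchanged, and by compactness the optimum tends to that of (12). Thus $\Theta(1+\ln k)$ is also the worst gap for maximizing an arbitrary quadratic form over the projection of the ball onto $\mathcal V$. Subspaces of diagonal matrices give all centered zonotopes.

The cube dimension also limits other algorithms. For any quadratic form $p$ on $\mathbb R^k$, the maximum of $p(\mathcal TX)$ over the ball is within a factor of four of the maximum of $p$ over $[-1,1]^k$. Once the $\Phi_i$ are given, an $\alpha$-approximation for instances carried by $\mathcal V$ thus yields a $4\alpha$-approximation for maximizing a quadratic form over the $k$-dimensional cube.

#### 3.1.4 Few Constraints and Generic Constraints

**Theorem 7** *Let $L=0$, and let $d\ge3$ be an integer with $\min\{\dim\mathcal V,m,n\}\le d$. Then*
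$$\Gamma(\mathcal V,0)\le2\ln d+O(\ln\ln d).$$
*In particular, this bounds the gap, for all $m$ and $n$, whenever $L=0$ and the number of linear constraints plus the number of negative eigenvalues of $\mathcal A$ is at most $d$. Conversely, some instances with $L=0$, a convex objective and at most $d$ linear constraints have gap at least $2\ln d-O(\ln\ln d)$.*

*Proof* By Theorem 2 and Proposition 1(b), we may assume that $d$ is large. We may also assume that $\theta^*>0$. Use optimal primal and dual solutions as in the proof of Theorem 6, but now take
$$b=1,\qquad t^2=2\ln d+6\ln\ln d.$$

Proposition 1(b) gives $\tau_j\le\sqrt{d/j}$. With $j=\lceil(d/\delta_s^2)^{1/3}\rceil$, the term of (8) at level $s$ is at most $6(d\delta_s)^{1/3}$. Since $d\delta_{t+a}\le2e^{-a}/\ln^3d$, the quantities $\rho$ and $w$ in (8) and (9) are both $O(1/\ln d)$.

Optimality gives $\mathbb E\mathcal M(G)=\theta^*$ and $\mathcal N(G)=0$ almost surely. Therefore $\mathcal N(X)=\mathcal N(W)$. By (11) and the triangle inequality,
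$$\mathbb E\mathcal A(X)\ge\theta^*\big((1-w)^2-w^2\big)=\theta^*(1-2w).$$
On the other hand, $\mathbb E\mathcal A(X)\le v^*\,\mathbb E\|X\|_\infty^2\le v^*(t+\rho)^2$. This proves the upper bound.

For the converse, take $m=n=d$ in (12), with $\Phi_i=e_ie_i^T$ for $i=1,\dots,d$ and with $V$ obtained from $d$ vectors as in Proposition 4. The matrices $Q_a=\operatorname{Diag}(Ve_a)$ are feasible and have value $h$. The gap is therefore at least $\beta_d$. □

For generic constraints, counting them greatly overestimates their effect. We use the low $M^*$ estimate [14], which says the following. If $K\subset\mathbb R^N$ is a symmetric convex body, then with probability at least $1-e^{-c\nu}$, its section by a uniformly random subspace of codimension $\nu$ has Euclidean radius at most
$$C\nu^{-1/2}\,\mathbb E\max_{x\in K}g^Tx.$$
Here $c,C>0$ are absolute constants.

**Theorem 8** *Let $m\ge n$ and $1\le\nu<mn$, and let $\mathcal V$ be a uniformly random subspace of codimension $\nu$. With probability at least $1-e^{-c\nu}$,*
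$$\Gamma(\mathcal V,0)=\Theta\big(1+\ln\min\{n,\,mn/\nu\}\big).$$
*In particular, let $0<\eta<1$, and let $\mathcal C$ have at most $(1-\eta)mn$ independent standard normal rows. With probability at least $1-e^{-c\eta mn}$, the gap for $L=0$ is $O(\ln(2/\eta))$ for all convex objectives simultaneously.*

*Proof* Apply the low $M^*$ estimate to the nuclear norm ball. The expected spectral norm of a standard normal $m\times n$ matrix is at most $2\sqrt m$. With the stated probability, every $\Phi\in\mathcal V$ therefore satisfies
$$\frac{\sqrt{\nu/m}}{2C}\,\|\Phi\|_2\le\|\Phi\|_1\le\sqrt n\,\|\Phi\|_2.$$
Proposition 1(b) gives $k=O(\min\{n,mn/\nu\})$.

Conversely, let $p\le n$ be a positive integer with $4p^2<mn/\nu$. Choose $p$ blocks of size $\lfloor m/p\rfloor\times\lfloor n/p\rfloor$ with disjoint rows and disjoint columns. Each block has more than $\nu$ entries, so it supports a matrix in $\mathcal V$ of nuclear norm one. These matrices satisfy (3), so $k\ge p$.

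Hence $1+\ln k=\Theta(1+\ln\min\{n,mn/\nu\})$, and Theorem 2 gives the first assertion. For the second, let $\mathcal V$ be the row space of $\mathcal C$. □

### 3.2 Chance Constrained Linear Matrix Inequalities with Recourse

Let $A_0(x),\dots,A_h(x)$ be symmetric $m\times m$ matrices depending affinely on $x$. Let $\mathcal E$ be a subspace of codimension $d\ge1$ in the symmetric matrices. Consider the constraint
$$\Pr\Big(\exists Z\in\mathcal E:\ A_0(x)-\sum_{i=1}^h\xi_iA_i(x)+Z\succeq0\Big)\ge1-\varepsilon.\tag{13}$$
It requires a random vector in $\mathbb R^d$ to lie in a projection of the semidefinite cone, and the size $m$ of the lift may be much larger than $d$.

For $\mathcal E=\{0\}$, the safe approximation studied in [1, 12, 18] is
$$\sum_{i=1}^hA_i(x)A_0(x)^{-1}A_i(x)\preceq\gamma^2A_0(x),\tag{14}$$
which a Schur complement turns into a linear matrix inequality. The analysis in [18] permits $\gamma$ of order $1/\sqrt{\ln(m/\varepsilon)}$. For (13), the size of the lift turns out to be irrelevant.

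**Theorem 9** *There is an absolute constant $c>0$ with the following property. Let the $\xi_i$ be as in Theorem 5, let $0<\varepsilon\le1/2$, and let $0<\gamma\le c/\sqrt{\ln(d/\varepsilon)}$. Then every $x$ with $A_0(x)\succ0$ that satisfies (14) also satisfies (13).*

*Proof* Put $A_i'=A_0^{-1/2}A_iA_0^{-1/2}$ and $\mathcal E'=A_0^{-1/2}\mathcal EA_0^{-1/2}$. Let $\mathcal V$ be the orthogonal complement of $\mathcal E'$ within the symmetric matrices. Then $k(\mathcal V)\le d$, and the matrices $A_i'/\gamma$ satisfy (1).

If $c$ is small enough, Theorem 5 shows that with probability at least $1-\varepsilon$ there is $Z'\in\mathcal V^\perp$ with $\|\sum_i\xi_iA_i'-Z'\|_\infty\le1$. Replacing $Z'$ by its symmetric part preserves this bound and places $Z'$ in $\mathcal E'$. Hence $I-\sum_i\xi_iA_i'+Z'\succeq0$. Multiplying on both sides by $A_0^{1/2}$ gives (13). □

## 4 Conclusion

For each nonzero subspace $\mathcal V$, the quantity $1+\ln k(\mathcal V)$ determines, up to absolute constants, both the square of the Khintchine constant of the projected spectral norm and the worst gap of Nemirovski's relaxation without ellipsoidal constraints. Ellipsoidal constraints add the term $\min\{\dim\mathcal V,\ln(L+1)\}$.

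These are statements about the worst instance carried by $\mathcal V$, and a particular instance may have a smaller gap. The constants obtained through Elton's theorem are large. We leave open their best values, and whether $1+\ln k(\mathcal V)$ can be estimated within a constant factor in polynomial time.
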